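# Simultaneous convexification of a gas network junction: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract** Liers, Martin, Merkert, Mertens and Michaels separate points from the convex hull of the graph of a vector-valued function by using convex envelopes of linear combinations of its components. For a gas network junction of degree three with two fixed flow directions, they derive these envelopes by distinguishing nine curvature cases. We give a short, self-contained proof of both results. The separation result, for continuous functions on compact convex sets, is an application of support functions. For the junction, one argument covers all coefficients and all boxes. After two univariate terms are convexified, the envelope is attained on line segments. At an interior point it is the smallest of at most 22 closed-form values, indexed by the roots of explicit polynomials of degree at most four.

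**Keywords** Simultaneous convexification · Convex envelope · Cutting planes · Gas network optimization

## 1 Introduction

In this work, we simplify the proof of the main results of Liers et al. [9] on relaxations of mixed-integer nonlinear problems. Spatial branch-and-bound depends on tight convex relaxations, and convexifying several constraint functions together is in general tighter than treating them one by one [14]. Ballerstein [2] described the resulting convex hull through the convex envelopes of all linear combinations of the functions.

The main result of [9] builds on this description and has two parts. The first is a separation method for the hull [9, Props. 1–3]. The second, which takes most of the work, determines the convex envelope of

$$g_\alpha(x)=\alpha_1|x_1|x_1+\alpha_2(x_1+x_2)^2+\alpha_3x_2^2 \tag{1}$$

over a box [9, Sect. 4 and Appendix 7.1]. These functions arise at a junction of three pipes in which the flows $x_2$ and $x_1+x_2$ are known to be nonnegative. The derivation distinguishes nine cases according to $\alpha$. It draws on results for edge-concave functions [12], for functions that are convex in one variable and concave in the other [15], and for $(n-1)$-convex functions [6].

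We prove both parts, as Theorems 1 and 2, using only textbook convexity [13]. The nine cases are replaced by three steps: a univariate formula, the observation that a certain function of one variable has at most two minimizers, and the elimination of two unknowns from a linear system.

Several other approaches are related. The representations of Anstreicher and Burer [1], applied on both sides of $x_1=0$, express the envelope as the value of a semidefinite program, but not by formulas for its minimizing segments. The methods in [3,5,10,11] use optimality conditions at contact points under fixed curvature assumptions, which (1) need not satisfy. Karmarkar and Lucet [7] propose a five-step symbolic algorithm for general bivariate piecewise quadratic functions. We are not aware of an earlier explicit derivation that treats all $\alpha$ at once.

Some of our ingredients are known. Convexifying one coordinate at a time is the idea of [9, Sect. 4.3]. The tangent construction in Lemma 2 appears in [9] and, for odd powers, in [8]. The reduction to segments and the first-order conditions at their endpoints have their models in [6]. Partial minimization of box-constrained quadratics, and the choice of a largest minimizer to avoid degeneracy, are also used in [4]. The argument for Theorem 1 is standard. Our contribution is the uniform proof of Lemma 4 and the explicit list in Theorem 2.

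Section 2 fixes notation, and Sect. 3 treats separation. Section 4 derives the envelope and its supporting hyperplanes. Section 5 relates the result to the formulas of [9].

## 2 Convex envelopes and supporting functions

Let $D\subseteq\mathbb R^n$ be nonempty, compact and convex, and let $g:D\to\mathbb R^m$ be continuous. The set

$$Y_g:=\operatorname{conv}\{(x,g(x))\mid x\in D\}$$

is compact. For a continuous $f:D\to\mathbb R$, the convex envelope $\operatorname{vex}_D[f]$ is the largest convex function below $f$.

**Lemma 1** *For $x\in D$ and $\alpha\in\mathbb R^m$, we have $\operatorname{vex}_D[\alpha^\top g](x)=\min\{\alpha^\top z\mid (x,z)\in Y_g\}$.*

*Proof* The right-hand side is convex in $x$ and at most $\alpha^\top g(x)$. By Jensen's inequality, it dominates every convex function below $\alpha^\top g$. □

In particular, $\operatorname{vex}_D[f](\bar x)$ is the minimum of $\sum_k\lambda_kf(x^k)$ over all convex combinations $\bar x=\sum_k\lambda_kx^k$ of points of $D$. We call a minimizing combination an *optimal representation* of $\bar x$.

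An affine function $\sigma\le f$ *supports $f$ at $\bar x$* if $\sigma(\bar x)=\operatorname{vex}_D[f](\bar x)$. Its graph is then a nonvertical supporting hyperplane of the epigraph of the envelope. Such a function exists whenever $\bar x\in\operatorname{int}(D)$. Every point with positive weight in an optimal representation is a zero, and hence a minimizer, of $f-\sigma$.

## 3 The separation method

Fix $(\bar x,\bar z)\in D\times\mathbb R^m$ and define

$$\begin{aligned}
M_g(\alpha)&:=\{(x,z)\in D\times\mathbb R^m\mid \alpha^\top z\ge\operatorname{vex}_D[\alpha^\top g](x)\},\\
h(\alpha)&:=\alpha^\top\bar z-\operatorname{vex}_D[\alpha^\top g](\bar x),\\
Z&:=\{z\mid(\bar x,z)\in Y_g\}.
\end{aligned}$$

Thus $h(\alpha)<0$ means that $(\bar x,\bar z)\notin M_g(\alpha)$. The following theorem contains Propositions 1–3 of [9], the first of which is due to [2].

**Theorem 1** *Let $D$ be nonempty, compact and convex, and let $g$ be continuous.*

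1. *The function $h$ is convex and continuous, and $\min_{\|\alpha\|_2\le1}h(\alpha)=-\operatorname{dist}(\bar z,Z)$. This minimum is negative if and only if $(\bar x,\bar z)\notin Y_g$.*
2. *We have $Y_g=\bigcap_{\alpha\in\mathbb R^m}M_g(\alpha)$.*
3. *If $\sigma$ supports $\alpha^\top g$ at $\bar x$, then $\sigma(x)\le\alpha^\top z$ is valid for $Y_g$. This inequality cuts off $(\bar x,\bar z)$ whenever $h(\alpha)<0$.*

*Proof* 1. The set $Z$ is nonempty, compact and convex, and Lemma 1 gives

$$h(\alpha)=\max_{z\in Z}\alpha^\top(\bar z-z).$$

So $h$ is finite, convex and continuous. Let $z^\star$ be the point of $Z$ nearest to $\bar z$, and put $\delta=\|z^\star-\bar z\|_2$. On the unit ball, $h(\alpha)\ge\alpha^\top(\bar z-z^\star)\ge-\delta$. If $\delta=0$, equality holds at $\alpha=0$. Otherwise it holds at $\alpha=(z^\star-\bar z)/\delta$, because $(z^\star-\bar z)^\top(z-z^\star)\ge0$ for all $z\in Z$.

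2\. As $h$ is positively homogeneous, part 1 shows that $(\bar x,\bar z)\in Y_g$ if and only if $h\ge0$ everywhere.

3\. The inequality holds on the graph of $g$ and hence on $Y_g$. Moreover, $\alpha^\top\bar z-\sigma(\bar x)=h(\alpha)$. □

If supporting functions exist for all $\alpha$ and $\bar x$, their inequalities together with $x\in D$ therefore describe $Y_g$. The proof also shows that an optimal representation for $\alpha^\top g$ yields the subgradient $\bar z-\sum_k\lambda_kg(x^k)$ of $h$ at $\alpha$.

## 4 Convex envelope of quadratic absolute value functions

From now on, $D=[l_1,u_1]\times[l_2,u_2]$ is any box with $l_i<u_i$, and $g_\alpha$ is given by (1). The substitution $x\mapsto-x$ changes only the sign of $\alpha_1$, so we assume $\alpha_1\ge0$.

### 4.1 Univariate envelopes and a normal form

Write $t_+=\max\{t,0\}$ and

$$\varphi_{a,d,s}(t):=at^2-d\,(s-t)_+^2\qquad(a,s\in\mathbb R,\ d\ge0).$$

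This function is continuously differentiable. Its second derivative is $2(a-d)$ to the left of $s$ and $2a$ to the right.

**Lemma 2** *Let $F$ be the sum of $\varphi_{a,d,s}$ and an affine function on $[t_0,t_1]$, where $t_0<t_1$. Put*

$$\tau:=\begin{cases}t_0,&\text{if } d\le a,\\ \min\{t_1,\ t_0+(s-t_0)_+\sqrt{d/a}\},&\text{if } 0<a<d,\\ t_1,&\text{otherwise.}\end{cases}$$

*The convex envelope of $F$ is the chord of $F$ on $[t_0,\tau]$ and equals $F$ on $[\tau,t_1]$. Up to an affine function, it is $\varphi_{a,d,s}$, $\varphi_{a,a,\tau}$ or $0$, respectively.*

*Proof* In the first case $F$ is convex, and in the third it is concave. In the second, the claim is clear for $s\le t_0$. Otherwise let $t^\star=t_0+(s-t_0)\sqrt{d/a}>s$. After adding an affine function, we may assume

$$F(t)=a(t-t^\star)^2-d(s-t)_+^2 .$$

This function vanishes at $t_0$, is concave on $[t_0,s]$, and is nonnegative and decreasing on $[s,t^\star]$. Hence $F(t)/(t-t_0)$ is nonincreasing on $(t_0,t^\star]$, so the chord over $[t_0,\tau]$ lies below $F$.

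The claimed envelope is affine if $\tau=t_1$ and equals $a(t-\tau)_+^2$ otherwise. It is thus convex and differs from $\varphi_{a,a,\tau}$ by an affine function. Finally, no convex underestimator can exceed a chord. □

Since $|t|t=t^2-2(-t)_+^2$, we have

$$g_\alpha(x)=\phi_1(x_1)+\phi_2(x_2)+2\alpha_2x_1x_2,\qquad \phi_1=\varphi_{\alpha_1+\alpha_2,\,2\alpha_1,\,0},\quad\phi_2=\varphi_{\alpha_2+\alpha_3,\,0,\,0}.$$

Let $f$ arise from $g_\alpha$ by replacing each $\phi_i$ with its envelope on $[l_i,u_i]$. By Lemma 2, it has the *normal form*

$$f(x)=Q(x)-d\,(s-x_1)_+^2+\text{affine},\qquad Q(x)=ax_1^2+2bx_1x_2+cx_2^2, \tag{2}$$

with $a\ge d\ge0$ and $c\ge0$. Explicitly, $a=(\alpha_1+\alpha_2)_+$, $b=\alpha_2$ and $c=(\alpha_2+\alpha_3)_+$. The pair $(d,s)$ is $(2\alpha_1,0)$ if $\alpha_2\ge\alpha_1$, and otherwise $(a,\tau)$, with $\tau$ taken from Lemma 2 for $\phi_1$. Note that $f$ is continuously differentiable and convex in each variable.

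**Lemma 3** *We have $\operatorname{vex}_D[g_\alpha]=\operatorname{vex}_D[f]$.*

*Proof* Let $x\in D$. Lemma 2 gives an optimal representation of each $x_i$ for $\phi_i$ by at most two points. Combine the two representations with product weights. As $x_1x_2$ is bilinear, this writes $(x,f(x))$ as a convex combination of at most four points of the graph of $g_\alpha$. Hence $\operatorname{vex}_D[g_\alpha]\le f\le g_\alpha$, and the claim follows. □

The proof also converts every optimal representation for $f$ into one for $g_\alpha$.

### 4.2 Reduction to segments

**Lemma 4** *Let $f$ be in normal form. Every $\bar x\in D$ has an optimal representation by at most two points. On the boundary of $D$, we have $\operatorname{vex}_D[f]=f$.*

*Proof* A point of an edge can only be represented by points of that edge, along which $f$ is convex. This settles the boundary, so let $\bar x$ be interior.

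We must show that the envelope equals the minimum over two-point representations. Both quantities are continuous in $f$ with respect to the supremum norm. After adding $\varepsilon\|x\|_2^2$ with a small $\varepsilon>0$, we may therefore assume

$$a>d,\qquad c>0,\qquad b^2\notin\{ac,\ (a-d)c\}.$$

Let $\sigma$ support $f$ at $\bar x$. It suffices to show that $f-\sigma$ has at most two minimizers on $D$. Completing the square gives

$$f(x)-\sigma(x)=k(x_1)+c\,(x_2-y(x_1))^2,$$

where $y$ is affine with slope $-b/c$, and $k$ is $\varphi_{a-b^2/c,\,d,\,s}$ plus an affine function. For fixed $x_1=t$, the minimum over $x_2$ is attained at a unique point and has the value

$$\rho(t)=k(t)+c\,\operatorname{dist}\big(y(t),[l_2,u_2]\big)^2 .$$

The function $\rho$ is continuously differentiable and piecewise quadratic. Apart from finitely many points, $\rho''=k''$ on the interval where $y(t)\in[l_2,u_2]$, and $\rho''=k''+2b^2/c\ge2(a-d)>0$ elsewhere. Since $k''$ is nondecreasing and nonzero, $\rho''$ is negative on a single, possibly empty, interval and positive outside it.

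Thus $[l_1,u_1]$ splits into an open interval on which $\rho$ is strictly concave and at most two closed intervals, possibly single points, on which it is strictly convex. The former contains no minimizer, and each of the latter contains at most one. □

### 4.3 Determining the segment

Fix $\bar x\in\operatorname{int}(D)$. Translations and the reflection $x_2\mapsto-x_2$ preserve the normal form. We may therefore choose coordinates such that

$$\bar x=0,\qquad l_i<0<u_i,\qquad b\le0. \tag{3}$$

All parameters now refer to these coordinates.

On the line of slope $r$ through the origin, $f(t,rt)$ is $\varphi_{Q(1,r),\,d,\,s}(t)$ plus an affine function, so Lemma 2 applies again. For $r>0$, the line meets $D$ for $t$ between

$$t_0=\max\{l_1,l_2/r\}\quad\text{and}\quad t_1=\min\{u_1,u_2/r\}.$$

With the corresponding $\tau$, put $p=t_0(1,r)$ and $q=\tau(1,r)$. The envelope of the restriction of $f$ to this line, evaluated at the origin, is

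$$E(r):=\begin{cases}f(0),&\text{if }\tau\le0,\\[2pt] \dfrac{\tau f(p)-t_0f(q)}{\tau-t_0},&\text{if }\tau>0.\end{cases}$$

It remains to find the best slope. Consider the polynomials in $r$

$$l_1r-l_2,\qquad u_1r-u_2,\qquad sr-l_2,\qquad sr-u_2, \tag{4}$$

$$b+cr,\qquad a+br,\qquad a-cr^2,\qquad a-d+br,\qquad a-d-cr^2, \tag{5}$$

$$\begin{aligned}
&(a+br)(u_2-l_2)-d(sr-l_2),\\
&(a+br)^2-d\,Q(1,r),\\
&(a-cr^2)(u_2-l_1r)^2-d(s-l_1)^2r^2,\\
&(a-d-cr^2)(u_1r-l_2)^2+d(u_1-s)^2r^2.
\end{aligned} \tag{6}$$

Discard those that vanish identically, and let $R$ be the set of positive roots of the others. It contains $l_2/l_1$ and has at most 22 elements.

**Theorem 2** *Let $\alpha\in\mathbb R^3$, let $D$ be a box with nonempty interior, and let $f$ be the normal form of $g_\alpha$. On the boundary of $D$, we have $\operatorname{vex}_D[g_\alpha]=f$. At an interior point $\bar x$, in the coordinates (3),*

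$$\operatorname{vex}_D[g_\alpha](\bar x)=\min_{r\in R}E(r).$$

*For a minimizing $r$, an optimal representation for $f$ is given by $p$ and $q$ if $\tau>0$, and by $\bar x$ itself otherwise.*

*Proof* By Lemmas 3 and 4, it suffices to treat $f$ at an interior point. Since $\operatorname{vex}_D[f](0)\le E(r)\le f(0)$ for all $r>0$, we may assume $\operatorname{vex}_D[f](0)<f(0)$.

*Choice of the slope.* By Lemma 4, the optimal two-point representations form a nonempty compact set. None lies on a vertical line, as $f$ is convex in $x_2$. Hence there is a largest slope $r$ among them. The function $f$ is not convex on this line, so $Q(1,r)<d\le a$. This means $2br+cr^2<0$, and so $r>0$. The points $p,q$ belonging to $r$ then form an optimal representation. We show that $r\in R$.

We may assume that $r$ is not a root of (4). Then neither $p$ nor $q$ is a corner, and neither is a point of a horizontal edge with first coordinate $s$. Put $w=q_1-p_1$, and let $e\in[0,w]$ be the length of the part of $[p_1,q_1]$ to the left of $s$. The point $p$ lies on the left or bottom edge. The point $q$ lies on the right or top edge, or in the interior. In the last case, Lemma 2 gives

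$$0<e<w,\qquad d>0,\qquad Q(1,r)\,w^2=de^2. \tag{7}$$

*First-order conditions.* Let $\sigma$ support $f$ at the origin. Both $p$ and $q$ minimize $f-\sigma$, so $\beta=\nabla\sigma$ solves

$$\begin{aligned}
\beta^\top(q-p)&=f(q)-f(p),\\
\beta_i&=\partial_if(x)\quad\text{for all } x\in\{p,q\}\text{ and } i\text{ with } l_i<x_i<u_i .
\end{aligned} \tag{8}$$

Solvability of (8) is unaffected by adding an affine function to $f$. On the strip $p_1\le x_1\le q_1$, we may thus take $f(x)=Q(x-p)-d(p_1+e-x_1)_+^2$. Then

$$\nabla f(p)=(2de,0),\qquad \nabla f(q)=2w\,(a+br,\ b+cr),\qquad f(q)-f(p)=Q(1,r)w^2+de^2 .$$

Eliminating $\beta$ shows that (8) is solvable if and only if the applicable equation in Table 1 holds. For interior $q$ we have $\beta=\nabla f(q)$, and the first equation of (8) is just the equation in (7).

**Table 1** Solvability of (8)

| Row | $p$ | $q$ | Equation |
|---|---|---|---|
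| 1 | left | right or interior | $b+cr=0$ |
| 2 | bottom | top or interior | $(a+br)\,w=de$ |
| 3 | left | top | $(a-cr^2)\,w^2=de^2$ |
| 4 | bottom | right | $(a-cr^2)\,w^2=de(2w-e)$ |

Row 1, and the other rows for $e=0$ or $e=w$, give the polynomials (5). For $0<e<w$, substitute $e=s-p_1$, $p_1\in\{l_1,l_2/r\}$ and $q_1\in\{u_1,u_2/r\}$. Rows 2, 3 and 4 then give the first, third and fourth polynomial in (6). For interior $q$, squaring row 2 and using (7) gives the second. Hence $r$ is a root of a listed polynomial $P$.

*The polynomial $P$ is not zero.* Vary the slope slightly, keeping $p$ and $q$ on their edges, or defining $q$ by (7) if it is interior. This gives a smooth family of representations $0=(1-\lambda)p+\lambda q$. Because $r$ is not a root of (4), the alternative $e=0$, $0<e<w$ or $e=w$ stays the same, and so does $P$.

Suppose that $P\equiv0$. Then (8) is solvable throughout the family. (In the squared equation, the sign of $a+br=de/w>0$ persists by continuity.) The derivatives $p'$ and $q'$ with respect to the slope vanish in every coordinate that is at a bound. So (8) yields

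$$\begin{aligned}
\big((1-\lambda)f(p)+\lambda f(q)\big)'&=\lambda'\big(f(q)-f(p)\big)+(1-\lambda)\nabla f(p)^\top p'+\lambda\nabla f(q)^\top q'\\
&=\beta^\top\big((1-\lambda)p+\lambda q\big)'=0 .
\end{aligned}$$

All members of the family are therefore optimal, which contradicts the maximality of $r$. Thus $r\in R$. □

No feasibility test is needed for the roots, since every $E(r)$ is an upper bound on the envelope.

### 4.4 Supporting hyperplanes

This completes the derivation of the envelope. For use in Theorem 1, we also record the gradient $\beta$ of a supporting function. A function that supports $f$ also supports $g_\alpha$, by Lemma 3 and $f\le g_\alpha$.

**Corollary 1** *In the setting of Theorem 2, one may choose $\beta$ as follows.*

1. *If $\bar x$ lies on an edge with outer unit normal $\nu$, take $\beta=\nabla f(\bar x)+2|b|\operatorname{diam}(D)\,\nu$.*
2. *If $\bar x$ is interior and $\operatorname{vex}_D[f](\bar x)=f(\bar x)$, take $\beta=\nabla f(\bar x)$.*
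3. *Otherwise, let $p,q$ be given by Theorem 2. If $(p,q)\ne(l,u)$, take the unique solution of (8). If $(p,q)=(l,u)$, take any solution with $\nabla f(u)\le\beta\le\nabla f(l)$.*

*Proof* 1. The univariate terms of $f$ are convex, so

$$f(x)\ge f(\bar x)+\nabla f(\bar x)^\top(x-\bar x)+2b(x_1-\bar x_1)(x_2-\bar x_2).$$

On $D$, the last term is at least $2|b|\operatorname{diam}(D)\,\nu^\top(x-\bar x)$.

2\. A supporting function $\sigma$ exists, and $\bar x$ is an interior minimizer of $f-\sigma$.

3\. The gradient of a supporting function satisfies the stated conditions. If $(p,q)\ne(l,u)$, then (8) prescribes one entry of $\beta$, and its first equation determines the other.

For $(p,q)=(l,u)$, let $\sigma$ have an admissible gradient and agree with $f$ at $l$ and $u$. Put $G=f-\sigma$. Every edge contains $l$ or $u$, so convexity along the edges gives $G\ge0$ on the boundary. If $G$ has an interior minimizer $x$, consider its derivative along the segment from $x$ to $u$. By (2), this derivative is convex. It is zero at $x$ and nonpositive at $u$, hence nonpositive throughout. So $G(x)\ge G(u)=0$. □

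## 5 Comparison with the case-by-case formulas

Take $\alpha_1=1$ and $l_1<0<u_1$ in the original coordinates, as in [9]. The formulas derived there for the individual cases can be read off from Sect. 4.

- Row 1 of Table 1 gives the slope $-\alpha_2/(\alpha_2+\alpha_3)$ of Cases (1.b) and (2.b.iii).
- Row 2 gives the two directions and the transitional segments of Case (2.a).
- Row 3 gives the two endpoint relations of Case (2.b.i), and row 4 gives their counterparts at the opposite corner.
- Equation (7) is the formula for the ratio $\mu$ in Case (2.b.iii).
- In Case (1.a), we have $a=c=d=0$. Only the lines through $l$ and $u$ remain, and Lemma 3 turns their segments into the triangles found there.
- In Case (2.b.ii), the function is convex and $E(r)=f(\bar x)$ for all $r$.
- The subcases of Case (3) are the instances of (2) with $d=a>0$.

## 6 Conclusion

We proved the separation result of [9] and determined the convex envelope of (1) for all coefficients by a single argument. After the univariate terms are convexified, the second derivative in $x_1$ is nonnegative and nondecreasing. This property leads to segments, and the position of their endpoints then determines their slope. As in [9], the envelope result requires two of the three flow directions to be fixed. Junctions with more free directions are not covered.
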